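# When Double Interpolation Gives Superlinear Convergence: Double AFD of Rational Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a rational function in the Hardy space $H^2(\mathbb D)$, $e_a$ the normalized Szegő kernel, and $E_n$ the error of the $n$-term Double AFD of $f$. Double AFD has been observed to run about twice as fast as Core AFD. We ask whether it can be superlinear, that is, whether $E_{n+1}/E_n$ can tend to zero. For Core AFD this never happens on a rational signal. For Double AFD it happens for every two-term signal $f=c_1e_{b_1}+c_2e_{b_2}$ with $|c_1|\ne|c_2|$. The selected parameters find $b_1$ and $b_2$, and
$$E_n\sim AB^n\,|\langle e_{b_1},e_{b_2}\rangle|^{\,n^2}.$$
With three or more simple poles superlinear convergence fails for almost every signal. For sums of distinct kernels we determine all the exceptions and give a sharp lower bound for the error. With one pole of any order, or two nearby poles of any orders, superlinear convergence holds on open sets of signals. For a double and a simple pole at one particular distance it is doubly exponential.

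## 1. Introduction: Rational signals and Double AFD

We work in the Hardy space $H^2=H^2(\mathbb D)$ of the unit disc. For $a\in\mathbb D$ put
$$k_a(z)=\frac1{1-\bar az},\qquad e_a=\sqrt{1-|a|^2}\,k_a,\qquad \phi_a(z)=\frac{z-a}{1-\bar az},\qquad R_ag=\frac{g-\langle g,e_a\rangle e_a}{\phi_a}.$$
A point $a$ is *optimal* for $g\neq0$ if it maximizes $|\langle g,e_a\rangle|=\sqrt{1-|a|^2}\,|g(a)|$. The *Core AFD* of Qian and Wang [7] repeatedly selects an optimal point and replaces $g$ by $R_ag$.

Differentiating at an optimal point gives
$$(R_ag)(a)=(1-|a|^2)g'(a)-\bar a\,g(a)=0.\tag{1}$$
Hence $R_a^2g=R_ag/\phi_a$ and $\|R_a^2g\|=\|R_ag\|$. On this observation Qian, Wu, Qu and Wang [8] built *Double AFD*, or *D-AFD*:
$$f_0=f,\qquad a_n\text{ optimal for }f_{n-1},\qquad f_n=R_{a_n}^2f_{n-1}.$$
It produces the expansion
$$f=\sum_{k=1}^n\langle f_{k-1},e_{a_k}\rangle\,e_{a_k}\prod_{l<k}\phi_{a_l}^2+f_n\prod_{l\le n}\phi_{a_l}^2 .$$
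We write
$$E_n=\|f_n\|,\qquad r_n=E_n/E_{n-1},$$
and call the expansion *superlinear* if it does not terminate and $r_n\to0$. All our statements hold however ties between optimal points are broken.

A rational function in $H^2$ is a finite combination of kernels $k_b$ and their derivatives in $\bar b$. We call the points $b$ its *nodes*. They are the reflections of its poles, with the node $0$ accounting for the polynomial part. Even on such signals the greedy selections usually miss the nodes, and the expansion is infinite. This suggests a question.

> *Can D-AFD be superlinear on a rational signal, and for how many nodes?*

The threshold turns out to be two. Put $\gamma=|\langle e_{b_1},e_{b_2}\rangle|$ when there are two nodes. We prove the following.

| Nodes | Signals | Behaviour of D-AFD |
|---|---|---|
| one, of any multiplicity $\ge2$ | an open set | $r_n\sim1/(4n)$ |
| two, simple | all with coefficients of unequal moduli | $E_n\sim AB^n\gamma^{n^2}$ |
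| two, nearby, of any multiplicities | an open set | $\log E_n\asymp-n^2$ |
| one double and one simple, $\gamma^2\ne1/2$ | an open set | $\log E_n\asymp-n^2$ |
| one double and one simple, $\gamma^2=1/2$ | an open set | doubly exponential |
| at least three simple | almost all | not superlinear |

Core AFD is never superlinear on a rational signal. In the first five cases, therefore, no fixed multiple of the number of terms lets Core AFD catch up.

**Remark 1.** The rate proved for D-AFD in [8] is $M/\sqrt n$ on absolutely convergent kernel sums, the same as for Core AFD. The experiments there, also discussed in [6], indicate a gain in speed of about two, and [8] points out that a proof of superiority is lacking. Equation (1) is the one-pole case of the Meier–Luenberger conditions [5]. Trefethen [9] surveys the factor of two that such extra interpolation usually brings.

Geometric convergence of matching pursuit on sparse signals is studied in [4] for quasi-incoherent dictionaries. Exact recovery with special continuous dictionaries is studied in [2]. We know of no earlier superlinear rate for D-AFD.

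**Remark 2.** The closest dynamical model is Akaike's analysis of steepest descent on a quadratic [1], extended by Forsythe [3]. There, spectral weights are multiplied by the square of a linear factor. D-AFD multiplies kernel coefficients by the square of a Blaschke factor. The use of a monotone quantity in §3, and of a variance in §5, is borrowed from Akaike. The outcome is different. Steepest descent with two eigenvalues repeats a two-cycle and converges linearly, whereas D-AFD drifts towards the nodes.

In §2 we restrict D-AFD to spaces of rational signals and prove two lemmas. §3 treats two kernels, §4 three or more, and §5 multiple kernels. §6 makes the comparison with Core AFD and gives an example. §7 lists what remains open.

## 2. Formulation of D-AFD on Rational Signals

Fix distinct nodes $b_j$ with multiplicities $d_j$, and let $d=\sum d_j\ge2$. A node is *simple* if $d_j=1$. Put
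$$Q=\prod_j(1-\bar b_jz)^{d_j},\qquad \Theta=\prod_j\phi_{b_j}^{d_j},\qquad K=\{P/Q:\deg P<d\}=H^2\ominus\Theta H^2 .$$
The operator $R_a$ is the adjoint of multiplication by $\phi_a$. If $\Lambda$ denotes the backward shift, then
$$R_a=(\Lambda-\bar a)(I-a\Lambda)^{-1},\qquad R_ae_b=\overline{\phi_a(b)}\,e_b.\tag{2}$$
Partial fractions split $K$ into the spaces $K_j=H^2\ominus\phi_{b_j}^{d_j}H^2$. Each $K_j$ is invariant under $R_a$, and $R_a$ is invertible on $K_j$ unless $a=b_j$. Both algorithms therefore stay in $K$. Unless otherwise stated, constants depend only on $K$, on which all norms are equivalent.

If $\psi$ is an automorphism of $\mathbb D$, the unitary map $g\mapsto(g\circ\psi)\sqrt{\psi'}$ sends $e_{\psi(a)}$ to a unimodular multiple of $e_a$. Also $\phi_{\psi(a)}\circ\psi$ is a unimodular multiple of $\phi_a$. We may thus move the nodes by an automorphism without changing the errors.

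**Lemma 1.** *Let $0\ne g\in K$, let $a$ be optimal for $g$, and put $r=\|R_ag\|/\|g\|$.*

1. *The point $a$ lies in a compact subset of $\mathbb D$ depending only on $K$, and $r\le q_K<1$.*
2. *$|\Theta(a)|\le r$.*
3. *$R_ag=(z-a)S/Q$ and $R_a^2g=(1-\bar az)S/Q$ for a polynomial $S$ of degree at most $d-2$.*

*Proof of Lemma 1.* Since $\max_w|\langle g,e_w\rangle|$ is a norm on $K$,
$$c\|g\|\le|\langle g,e_a\rangle|\le C\sqrt{1-|a|^2}\,\|g\|,$$
which gives the first assertion. Next,
$$r=\Big(1-\frac{|\langle g,e_a\rangle|^2}{\|g\|^2}\Big)^{1/2}=\operatorname{dist}(e_a,\mathbb Cg)\ge\operatorname{dist}(e_a,K)=|\Theta(a)|.$$
Finally, $R_ag$ belongs to $K$ and vanishes at $a$ by (1). ∎

Thus a very successful step takes place near a node. The next lemma measures how near, when the following step is also very successful.

**Lemma 2.** *Let $f\in K$ and $f_n\neq0$, and suppose that $\eta=(r_n+r_{n+1})^{1/d}$ is sufficiently small. Let $b,b'$ be the nodes nearest to $a_n,a_{n+1}$, and assume that $b$ is simple. Then $b'\ne b$. With $\gamma=|\langle e_b,e_{b'}\rangle|$,*
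$$|\phi_{a_n}(b)|=\frac{\gamma\,r_n}{|\phi_b(b')|}\,(1+O(\eta)),\tag{3}$$
*and the coefficient of $e_b$ in $f_{n+1}$ has modulus*
$$\gamma^2r_nE_n\,(1+O(\eta)).\tag{4}$$

*Proof of Lemma 2.* By Lemma 1, $a_n=b+O(\eta)$ and $a_{n+1}=b'+O(\eta)$. Hence $f_{n-1}/E_{n-1}$ and $f_n/E_n$ are within $O(\eta)$ of unimodular multiples of $e_b$ and $e_{b'}$, respectively.

Write $a=a_n$ and $f_{n-1}=ce_b+u$, where $u$ lies in the sum $K'$ of the spaces belonging to the other nodes. Then $|c|=E_{n-1}(1+O(\eta))$. Equation (1) reads
$$c\,\overline{\phi_a(b)}\,e_b(a)=-(R_au)(a).\tag{5}$$
So $|c\,\phi_a(b)|=O(\|u\|)$ and $|c\,\phi_a(b)^2|=O(\eta\|u\|)$. It follows that
$$f_n=R_b^2u+O(\eta\|u\|).$$

As $R_b$ is invertible on $K'$, we get $\|u\|\asymp E_n$. Hence $e_{b'}$ is within $O(\eta)$ of $K'$, which forces $b'\ne b$. Inverting $R_b$ once on $K'$ gives
$$R_au=\omega E_n\Big(e_{b'}\big/\,\overline{\phi_b(b')}+O(\eta)\Big),\qquad|\omega|=1 .$$
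Insert this in (5) and use $|e_{b'}(b)|/e_b(b)=\gamma$ to obtain (3). The coefficient of $e_b$ in $f_{n+1}$ has modulus $|c|\,|\phi_{a_n}(b)|^2|\phi_{a_{n+1}}(b)|^2$, which gives (4). ∎

## 3. Convergence Rate for Two Kernels

**Theorem 1.** *Let $f=c_1e_{b_1}+c_2e_{b_2}$ with $b_1\ne b_2$ and $c_1c_2\ne0$, and put $\gamma=|\langle e_{b_1},e_{b_2}\rangle|$. Assume that $|c_1|\ne|c_2|$ or that $\gamma<1/3$. Then one of the sequences $(a_{2n})$, $(a_{2n+1})$ tends to $b_1$ and the other to $b_2$. Moreover, there are $A,B>0$, depending on the expansion, such that*
$$E_n\sim AB^n\gamma^{n^2}.$$

*Proof of Theorem 1.* Move the nodes to $\pm\beta$ with $0<\beta<1$. Then $Q=1-\beta^2z^2$ and $\gamma=(1-\beta^2)/(1+\beta^2)$.

*Step 1: the form of the remainders.* For a combination of $e_\beta$ and $e_{-\beta}$ with non-zero coefficients, (1) becomes
$$c_1\overline{\phi_a(\beta)}\,e_\beta(a)+c_2\overline{\phi_a(-\beta)}\,e_{-\beta}(a)=0.\tag{6}$$
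This excludes $a=\pm\beta$, so by (2) both coefficients stay non-zero. By Lemma 1, for $n\ge1$,
$$f_n=C_n\frac{1-\bar a_nz}{Q}=\frac{C_n}{2\beta}\big[(\beta-\bar a_n)k_\beta+(\beta+\bar a_n)k_{-\beta}\big],\qquad C_n\neq0.\tag{7}$$
Consequently $a_{n+1}$ maximizes $\Psi(a_n,\cdot)$, where
$$\Psi(a,a')=\frac{(1-|a|^2)(1-|a'|^2)\,|1-\bar aa'|^2}{|Q(a)|^2\,|Q(a')|^2}.$$
The function $\Psi$ is symmetric and bounded. Hence $\Psi(a_n,a_{n+1})$ is non-decreasing and has a limit $L$.

*Step 2: the limit points.* Let $(a,a')$ be a limit point of $(a_n,a_{n+1})$. It lies in $\mathbb D^2$ by Lemma 1. We have $\Psi(a,a')=L$, while $\Psi(a,\cdot)\le L$ and $\Psi(a',\cdot)\le L$. Thus $a'$ is optimal for $(1-\bar az)/Q$, and the same holds with $a$ and $a'$ exchanged.

By (1), both points are zeros of the derivative of $(1-\bar az)(1-\bar a'z)/Q$. The numerator of this derivative is
$$W(z)=-(\bar a+\bar a')(1+\beta^2z^2)+2(\bar a\bar a'+\beta^2)z.\tag{8}$$
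Suppose $a+a'\ne0$. The roots of $W$ then have product $\beta^{-2}>1$, so $a=a'$. But then
$$0=W(a)=2(1-|a|^2)(\beta^2a-\bar a)$$
gives $a=0$, a contradiction. Therefore $a'=-a$, and $W(a)=0$ gives $a\in\{0,\beta,-\beta\}$.

Since $\Psi(0,0)=1<(1-\beta^4)^{-2}=\Psi(\beta,-\beta)$, either $a_n\to0$ or all limit points are among $\pm(\beta,-\beta)$.

*Step 3: exclusion of $a_n\to0$.* If $\gamma<1/3$, then $2\beta^2>1$. For real $x$,
$$\Psi(0,x)=1+(2\beta^2-1)x^2+O(x^4),$$
so $0$ does not maximize $\Psi(0,\cdot)$, and $(0,0)$ is not a limit point.

Now let $\gamma$ be arbitrary and suppose $a_n\to0$. Condition (1) for $f_n$ says that $W(a_{n+1})=0$, with $(a,a')=(a_n,a_{n+1})$ in (8). For large $n$ this gives $a_n=G(a_{n+1})$, where
$$G(z)=\frac{2\beta^2\bar z-z(1+\beta^2\bar z^2)}{1+\beta^2\bar z^2-2|z|^2}.$$
Near $0$ the function $\operatorname{Re}G$ is smooth and vanishes on the imaginary axis. Its derivative at $0$ in the real direction is $2\beta^2-1\in(-1,1)$. Hence $|\operatorname{Re}a_n|\le|\operatorname{Re}a_{n+1}|$ for large $n$. As $a_n\to0$, the points $a_n$ are eventually purely imaginary.

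If $a_n$ is purely imaginary, (6) shows that the two coefficients of $f_{n-1}$ have equal moduli. If $n\ge2$, (7) then shows that $a_{n-1}$ is purely imaginary. Going backwards we reach $|c_1|=|c_2|$. Under either hypothesis, therefore, $a_n\to0$ is impossible, and the parameters approach $\beta$ and $-\beta$ alternately.

*Step 4: the rate.* By (7), one coefficient of $f_n$ becomes negligible beside the other, so $r_n\to0$. Apply Lemma 2 with $\eta_n=(r_n+r_{n+1})^{1/2}$. By (7), the coefficient of $e_{b'}$ in $f_{n+1}$ is $O(\eta_n)$ times that of $e_b$. So (4) gives
$$r_{n+1}=\gamma^2r_n\,(1+O(\eta_n)).$$
It follows that $\eta_n$ decays geometrically. Hence $r_n=B\gamma^{2n-1}(1+O(q^n))$ for some $B>0$ and $q<1$. Taking the product proves the theorem. ∎

**Remark 3.** The hypothesis cannot be dropped. If $\gamma\ge1/3$, that is, $2\beta^2\le1$, then $1-|a|^2<|Q(a)|^2$ for $a\neq0$. For $f=1/Q$ every $a_n$ is then $0$, and $r_n=\beta^2$.

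## 4. Three or More Kernels

By (3), a visit to a simple node reduces the coefficient there by a factor of order $r_n^2$, while the norm falls by the factor $r_n$. This suffices for two nodes visited in turn, but not for three.

**Theorem 2.** *Suppose that $K$ has at least three simple nodes. The other nodes, if any, are arbitrary.*

1. *There is $\varepsilon_K>0$ with the following property. If $f\in K$ has non-zero coefficients at three simple nodes, and none of the three is ever selected, then $\limsup r_n\ge\varepsilon_K$.*
2. *For Lebesgue almost every $f\in K$ no node is ever selected.*

*In particular, D-AFD is superlinear only on a null subset of $K$.*

*Proof of Theorem 2.* Let $c_j(n)$, $j=1,2,3$, be the coefficients of $f_n$ at the three nodes. They never vanish, and
$$\Delta_n=\frac{|c_1(n)c_2(n)c_3(n)|}{E_n^3}$$
is bounded. By (2),
$$\Delta_n=\Delta_{n-1}\,r_n^{-3}\prod_{j=1}^3|\phi_{a_n}(b_j)|^2 .$$

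Suppose that $r_n,r_{n+1}<\varepsilon_K$, with $\varepsilon_K$ small. Then $a_n$ is close to one node and bounded away from the others. If that node is one of the three, we use (3). In either case,
$$\prod_{j=1}^3|\phi_{a_n}(b_j)|\ge c\,r_n.$$
Thus $\Delta_n\ge c^2r_n^{-1}\Delta_{n-1}\ge2\Delta_{n-1}$. This cannot hold for all large $n$, which proves the first assertion.

Let $Z_n$ be the set of signals having an expansion that first selects a node at step $n$. By (1), $Z_1$ is contained in the union of the sets $\{g:(R_bg)(b)=0\}$ over the nodes $b$. Each is a hyperplane, since it omits $e_{b'}$ for any other node $b'$.

Assume that $Z_n$ is null. By Lemma 1, each $g\in Z_{n+1}$ has the form
$$g=R_a^{-1}\big((z-a)S/Q\big),\qquad\text{where }(1-\bar az)S/Q\in Z_n,\tag{9}$$
$a$ is not a node, and the inverse is taken on $K$. The polynomial map $(w,S)\mapsto(1-wz)S$ acts between spaces of complex dimension $d$. Its differential at $(0,z^{d-2})$ is invertible, so preimages of null sets are null. The pairs $(a,S)$ in (9) therefore form a null set. Since $g$ depends smoothly on $(a,S)$, the set $Z_{n+1}$ is null. ∎

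For sums of distinct kernels we can identify every superlinear expansion and bound its speed.

**Theorem 3.** *Let $f=\sum_{j=1}^dc_je_{b_j}$ with $d\ge2$, distinct nodes and non-zero coefficients. Then D-AFD does not terminate. It is superlinear if and only if some remainder $f_n$ has exactly two non-zero coefficients, of different moduli. In all cases*
$$\liminf_{n\to\infty}E_n^{1/n^2}\ \ge\ \gamma_*:=\min_{i\ne j}|\langle e_{b_i},e_{b_j}\rangle| .\tag{10}$$

Theorem 1 shows that equality can hold in (10).

*Proof of Theorem 3.* Suppose that at least two of the coefficients $c_j(n-1)$ of $f_{n-1}$ are non-zero, and put $v_j=|c_j(n-1)\phi_{a_n}(b_j)|$. Then
$$E_n=\|R_{a_n}f_{n-1}\|\asymp\max_j v_j>0.$$
Equation (1) is a vanishing sum of terms whose moduli are comparable to the $v_j$. So $v_j\ge cE_n$ for at least two indices. For these indices,
$$|c_j(n)|=\frac{v_j^2}{|c_j(n-1)|}\ge c'\frac{E_n^2}{E_{n-1}} .$$
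By induction, every remainder has at least two non-zero coefficients. For one of the two indices just found, $|\phi_{a_{n+1}}(b_j)|$ is bounded below. Hence
$$r_{n+1}\ge c\,r_n\qquad\text{for all }n.\tag{11}$$

Fix $0<\lambda<\gamma_*^2$. If $r_{n+2}$ is small, then so are $r_n$ and $r_{n+1}$, by (11). Also $f_{n+1}/E_{n+1}$ is then close to a unimodular multiple of some $e_{b_j}$. So every coefficient of $f_{n+1}$ has modulus at most $(1+o(1))E_{n+1}$. Comparison with (4) gives an $\varepsilon>0$ such that
$$r_{n+2}<\varepsilon\ \Longrightarrow\ r_{n+1}\ge\lambda r_n .$$

Given $n$, let $m$ be the last index up to $n$ with $r_m\ge\varepsilon$, or $m=1$ if there is none. If $m<n$, the implication and (11) give $r_n\ge c\lambda^{n-1-m}r_m$. In all cases $r_n\ge c'\lambda^n$, with $c'>0$ independent of $n$. Taking the product and letting $\lambda\to\gamma_*^2$ proves (10).

Suppose the expansion is superlinear. By Theorem 2, all but at most two nodes are selected at some step, and their coefficients vanish from then on. So exactly two non-zero coefficients eventually remain. Their moduli differ for large $n$, because $f_n/E_n$ is then close to a multiple of a single $e_{b_j}$. The converse is Theorem 1. ∎

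## 5. Multiple Kernels

### 5.1. One node

**Theorem 4.** *Let $K$ have a single node $b$, of multiplicity $N+1\ge2$. On a non-empty open subset of $K$,*
$$|\phi_b(a_n)|\sim\frac1{2\sqrt n},\qquad r_n=\frac{1+O(n^{-1/2})}{4n},\qquad \frac{E_n}{E_0}=\frac{e^{O(\sqrt n)}}{4^n\,n!}.$$

The constant $4$ does not depend on $N$. We move $b$ to $0$, so that $K$ consists of the polynomials $g=\sum_{k=0}^Nm_kz^k$. We set $m_k=0$ for $k>N$ and define
$$\mu=\frac{m_1}{m_0},\qquad D=\frac{m_0^2}{m_1^2-m_0m_2}.$$
A superscript $+$ marks a quantity after one step of D-AFD.

**Lemma 3.** *Fix $M$. Suppose that $\epsilon=|\mu|>0$ is sufficiently small and that $|m_{k+1}|\le M\epsilon^{2k}|m_1|$ for $k\ge1$. Then $D=\mu^{-2}(1+O(\epsilon))$, and for any optimal $a$,*
$$\bar a=\mu(1+O(\epsilon^2)),\qquad\mu^+=-\mu(1+O(\epsilon)),\qquad\frac{\|g^+\|}{\|g\|}=\epsilon^2(1+O(\epsilon)),$$
$$D^+=D\Big(1+\frac4{|D|}+O(\epsilon^3)\Big).\tag{12}$$
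*The constants depend only on $M$ and $N$.*

*Proof of Lemma 3.* Normalize $m_0=1$, and write $m_2=\sigma\mu^2$ and $m_3=\tau\mu^3$. Then $\sigma=O(\epsilon)$, $\tau=O(\epsilon^2)$, $m_4=O(\epsilon^7)$ and $D=\mu^{-2}(1-\sigma)^{-1}$.

Equation (1) first gives $a=O(\epsilon)$. Then $g'(a)=\mu(1+O(\epsilon^3))$ and $g(a)=1+\mu a+O(\epsilon^5)$, whence
$$\bar a=\mu\big(1-2\epsilon^2+O(\epsilon^3)\big).$$
By (2),
$$m_k^+=\sum_{j\ge0}(j+1)a^j\big(m_{k+j+2}-2\bar a\,m_{k+j+1}+\bar a^2m_{k+j}\big).$$
Substitution yields
$$\begin{aligned}
m_0^+&=-\mu^2\big(1-\sigma-2\epsilon^2+O(\epsilon^3)\big),\\
m_1^+&=\mu^3\big(1-2\sigma+\tau-4\epsilon^2+O(\epsilon^3)\big),\\
m_2^+&=\mu^4\big(\sigma-2\tau+O(\epsilon^3)\big),
\end{aligned}$$
and the remaining coefficients are $O(\epsilon^7)$. This gives the formulas for $\mu^+$ and $\|g^+\|$. It also gives
$$(m_0^+)^2=\mu^4(1-\sigma)^2\big(1-4\epsilon^2+O(\epsilon^3)\big),$$
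$$(m_1^+)^2-m_0^+m_2^+=\mu^6(1-\sigma)^3\big(1-8\epsilon^2+O(\epsilon^3)\big).$$
Dividing, and using $1/|D|=\epsilon^2+O(\epsilon^3)$, we obtain (12). ∎

The hypothesis of Lemma 3 will be maintained by the fact that consecutive Hermite polynomials have no common zero. A polynomial of exact degree $N$ has a unique representation
$$g=m_N\exp\Big(\sum_{j=1}^NP_j\Lambda^j\Big)z^N .$$
Below, conditions on $P_j$ with $j>N$ are to be ignored.

**Lemma 4.** *There are $\eta,C>0$, depending only on $N$, with the following property. If $n>0$ and*
$$|P_2+2n^2|\le\eta n^2,\qquad|P_j|\le\eta n^j\ \ (j\ge3),\qquad|m_0|\le\eta n|m_1|,\tag{13}$$
*then $m_1\ne0$ and $|m_{k+1}|\le Cn^{-k}|m_1|$ for $k\geq1$.*

*Proof of Lemma 4.* Define $H_j$ by $\sum H_j\xi^j=\exp\big(\sum P_jn^{-j}\xi^j\big)$. Then $m_k=m_Nn^{N-k}H_{N-k}$. For $\eta\le1$, each $H_j$ is a polynomial in $x=P_1/n$ with bounded coefficients and leading term $x^j/j!$. The inequality $|H_N|\le\eta|H_{N-1}|$ therefore bounds $x$, and so bounds $H_0,\dots,H_N$.

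It remains to bound $|H_{N-1}|$ from below, which is trivial for $N=1$. If no bound held for small $\eta$, a limit would give $H_N=H_{N-1}=0$ for the generating function $\exp(x\xi-2\xi^2)$. Its coefficients satisfy $jH_j=xH_{j-1}-4H_{j-2}$. Running this recurrence downwards gives $H_0=0$, which is false. ∎

*Proof of Theorem 4.* Let $n_0$ be a large integer, and number the remainders from $n_0$ instead of $0$. This shift does not affect the assertions. Consider the open set of initial signals with
$$|P_2+2n_0^2|<1,\qquad|P_j|<1\ \ (j\ge3),\qquad\big|m_0/m_1-2\sqrt{n_0}\big|<1 .$$
It is non-empty. Indeed, fix $P_2=-2n_0^2$ and $P_j=0$ for $j\ge3$. Then $m_0=2\sqrt{n_0}\,m_1$ is an equation of degree $N$ in $P_1$, and Lemma 4 gives $m_1\neq0$ at any root.

We claim that each $f_n$ satisfies (13) together with
$$\sqrt n\le|\mu_n|^{-1}\le3\sqrt n.\tag{14}$$
This holds at $n_0$. Suppose that it holds for the indices $n_0\le k\le n$. By Lemma 4, Lemma 3 applies to these $f_k$ with constants independent of $n_0$ and $n$. We have $D_{n_0}=4n_0(1+O(n_0^{-1/2}))$, and (12) gives
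$$|D_{k+1}|=|D_k|+4+O(k^{-1/2}),\qquad\arg D_{k+1}=\arg D_k+O(k^{-3/2}).$$
Therefore
$$|D_k|=4k+O(\sqrt k),\qquad\bar a_{k+1}^{-2}=4k\big(1+O(n_0^{-1/2})\big).\tag{15}$$

By (2), a step with parameter $a\ne0$ preserves the degree and adds $-\frac2j(\bar a^{-j}-a^j)$ to $P_j$. Summing these increments, we find for $f_{n+1}$ that
$$P_2=-2(n+1)^2+O(n^2n_0^{-1/2}),\qquad P_j=O(n^{1+j/2})=O(n^jn_0^{-1/2})\quad(j\ge3).$$
Lemma 3 and (15) also give $|\mu_{n+1}|^{-1}=2\sqrt n\,(1+O(n^{-1/2}))$. If $n_0$ is large enough, (13) and (14) hold at $n+1$, and the claim follows. The theorem is now a consequence of (15) and Lemma 3. ∎

### 5.2. Two nodes

**Theorem 5.** *Let $K$ have exactly two nodes $b_1,b_2$, and put $\gamma=|\langle e_{b_1},e_{b_2}\rangle|$.*

1. *There is $\gamma_0<1$, depending only on the multiplicities, such that for $\gamma>\gamma_0$ the quotient $r_{n+2}/r_n$ tends to a constant in $(0,1)$ on a non-empty open subset of $K$.*
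2. *If the multiplicities are $2$ and $1$, the same holds whenever $\gamma^2\ne1/2$, with the constant $|2\gamma^2-1|$.*
3. *If the multiplicities are $2$ and $1$ and $\gamma^2=1/2$, then on a non-empty open subset of $K$,*
$$E_n\le CE_0\exp(-c\,\alpha^{n/2}),\qquad\alpha=\frac{1+\sqrt5}2 .$$

*Proof of Theorem 5.* Move the nodes to $0$ and $b\in(0,1)$, so that $\gamma^2=1-b^2$. The unitary involution $Ug=e_b\cdot(g\circ(-\phi_b))$ exchanges the two nodes. Every $g\in K$ is $p+Uq$, where $p$ and $q$ are polynomials of degrees less than the respective multiplicities. If $p(0)q(0)\ne0$, then up to a scalar
$$g=\sum_kx_k(tz)^k+\frac t{\gamma b}\,U\sum_ky_k(tz)^k,\qquad x_0=y_0=1,\quad t\neq0.\tag{16}$$
Coefficients beyond the permitted degrees are zero. After each step we apply $U$. This exchanges the roles of $p$ and $q$ and does not change the errors.

*Step 1: the limiting map.* Let $x,y$ be bounded and $t$ small. Equation (1) gives $a=O(t)$. Since $e_b'(0)=\gamma b$, it then gives
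$$\bar a=t\delta+O(t^2),\qquad\delta=1+x_1.$$
By (2), the $k$-th coefficient of $p$ becomes
$$t^{k+2}\big(x_{k+2}-2\delta x_{k+1}+\delta^2x_k+O(t)\big).$$
The operator $UR_aU$ is the adjoint of multiplication by $\phi_a\circ(-\phi_b)$. It is a power series in $\Lambda$ with bounded coefficients and constant term $b+O(t)$. So the $k$-th coefficient of $q$ becomes $(b/\gamma)\,t^{k+1}(y_k+O(t))$. In particular, the error ratio of the step is
$$r=\frac b\gamma\,|t|\,(1+O(t)).\tag{17}$$
Put $v=1+x_2-x_1^2$ and $\theta=\gamma^2v$. Uniformly on compact sets where $v\ne0$, the new coordinates are
$$t^+=t(\theta+O(t)),\qquad x_k^+=\frac{y_k}{\theta^k}+O(t),\qquad y_k^+=\frac{x_{k+2}-2\delta x_{k+1}+\delta^2x_k}{v\,\theta^k}+O(t).\tag{18}$$

Let $F$ be the map of $\xi=(x_k,y_k)_{k\ge1}$ given by two steps of (18) with the error terms omitted. Suppose that $F$ has an attracting fixed point $\xi_*$ whose two values of $\theta$ satisfy $0<|\theta_1\theta_2|<1$. In a suitable norm, for $\xi$ near $\xi_*$ and $t$ small, two exact steps satisfy
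$$\|\xi^{++}-\xi_*\|\le\lambda\|\xi-\xi_*\|+C|t|,\qquad0<|t^{++}|\le\lambda|t|,$$
with $\lambda<1$. A small ball about $\xi_*$, times a sufficiently small punctured disc in $t$, is then invariant. On the corresponding open subset of $K$ we have $t\to0$ and $\xi\to\xi_*$. By (17), $r_{n+2}/r_n\to|\theta_1\theta_2|$. It remains to find such fixed points.

*Step 2: nearby nodes.* Put $h=b^2$, $x_k=h^kX_k$ and $y_k=h^kY_k$. Then $v=1+O(h^2)$ and $\theta=1-h+O(h^2)$. In these variables $F$ is holomorphic in $(X,Y,h)$ near $h=0$, and (18) gives
$$F(X,Y)=(X,Y)+2h\big(V(X),V(Y)\big)+O(h^2),\qquad V_k(X)=(k+X_1)X_k-X_{k+1}.$$

In $N$ variables, $V$ is the vector field induced on the ratios $X_k=u_k/u_0$ by the triangular system
$$\dot u_k=ku_k-u_{k+1}\quad(0\le k\le N),\qquad u_{N+1}=0 .$$
This system has eigenvalues $0,1,\dots,N$. The eigenvector for $N$ is given by $u_0=1$ and $u_{k+1}=(k-N)u_k$. Hence $V$ has a zero at which its derivative has eigenvalues $-1,\dots,-N$.

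Apply the implicit function theorem to $(F-\mathrm{id})/h$. For small $h>0$ we obtain a fixed point of $F$ whose eigenvalues have the form $1-2jh+o(h)$ with $j\ge1$. It is attracting, and $\theta_1\theta_2=1-2h+O(h^2)$. This proves the first assertion.

*Step 3: multiplicities $2$ and $1$.* Take the double node at $0$. Then (16) reads $g=1+xtz+(t/b)k_b$, and
$$F(x)=\frac{x}{\gamma^4(1-x)^2},\qquad\theta_1\theta_2=\gamma^4(1-x^2).$$
At the fixed point $x_*=1-\gamma^{-2}$, both $F'(x_*)$ and $\theta_1\theta_2$ equal $2\gamma^2-1$. This proves the second assertion.

*Step 4: the case $\gamma^2=1/2$.* Now $x_*=-1$ and $v=0$ there, so sharper error terms are needed. Let $x$ be near $-1$. Since $g'(a)=t(1+x)+O(|ta|)$, equation (1) gives
$$\bar a=t(1+x)(1+O(t)).$$
If $x=-1$, then $a=0$ and the remainder is a multiple of $k_b$. The expansion then terminates at the next step. Otherwise (2) gives
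$$R_a^2g=\bar at\big(1-x+O(t)\big)+\bar a^2xt\,z+tb\big(1+O(t)\big)k_b,$$
where the $O$-terms are scalars. Therefore
$$t^+=\gamma^2t(1-x^2)(1+O(t)),\qquad y_1^+=\frac{x}{\gamma^2(1-x)^2}+O(t).$$
The following step has $v=1$, so (18) applies to it. As $F(x)+1=(1+x)^2/(1-x)^2$, we obtain
$$|1+x^{++}|\le C\big(|1+x|^2+|t|\big),\qquad|t^{++}|\le C|t|\,|1+x| .$$
Put $\omega=\max(|1+x|,|t|^{1/\alpha})$. Since $\alpha^2=\alpha+1$, we have $\omega^{++}\le C'\omega^\alpha$. If $\omega$ is initially small, it is at most $\exp(-c\alpha^k)$ after $2k$ steps. Together with (17), this proves the third assertion. ∎

## 6. Superperformance over Core AFD, and an Example

**Theorem 6.** *Let $f\in K$ not be a multiple of a single Szegő kernel, and let $E_n^{\rm core}$ be the errors of its Core AFD. Then $E_n^{\rm core}>0$ for all $n$, and*
$$0<c_K\le E^{\rm core}_{n+1}/E^{\rm core}_n\le q_K<1\qquad(n\ge1).$$
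*Consequently, if the D-AFD of $f$ is superlinear, then $E_n/E^{\rm core}_{Ln}\to0$ for every positive integer $L$.*

*Proof of Theorem 6.* The upper bound is in Lemma 1, and $E_1^{\rm core}>0$ by hypothesis. Let $g\neq0$ be the Core AFD remainder left by a parameter $a$, and let $a'$ be the next parameter. By (1), $g\perp e_a$. Bessel's inequality for the orthonormal pair $g/\|g\|$, $e_a$ gives
$$\frac{\|R_{a'}g\|^2}{\|g\|^2}=1-\frac{|\langle g,e_{a'}\rangle|^2}{\|g\|^2}\ge|\langle e_a,e_{a'}\rangle|^2 .$$
The right side is bounded below, since $a$ and $a'$ lie in a fixed compact subset of $\mathbb D$. The last assertion follows by taking products. ∎

For the signals of Theorem 1, D-AFD reaches accuracy $\varepsilon$ with asymptotically $\sqrt{\log\varepsilon/\log\gamma}$ terms. Core AFD needs a number of terms of order $\log(1/\varepsilon)$.

**Example.** Let $f(z)=z$. For $g=m_0+m_1z$, an optimal point has modulus $\rho$ determined by $\rho^{-1}-2\rho=|m_0/m_1|$. Both methods start with $\rho_1=1/\sqrt2$. By Lemma 1, the remainder is a multiple of $z-a_n$ for Core AFD and of $1-\bar a_nz$ for D-AFD. With $\rho_n=|a_n|$ this gives exact formulas.

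| | Recurrence | Error after $n$ terms | $n=5$ | $n=10$ |
|---|---|---|---|---|
| Core AFD | $\rho_{n+1}^{-1}-2\rho_{n+1}=\rho_n$ | $\sqrt{1+\rho_n^2}\,\prod_{k\le n}\rho_k$ | $8.7\cdot10^{-2}$ | $5.6\cdot10^{-3}$ |
| D-AFD | $\rho_{n+1}^{-1}-2\rho_{n+1}=\rho_n^{-1}$ | $\sqrt{1+\rho_n^{-2}}\,\prod_{k\le n}\rho_k^2$ | $2.2\cdot10^{-4}$ | $2.2\cdot10^{-11}$ |

The first recurrence converges to $1/\sqrt3$. The second gives $\rho_{n+1}^{-2}=\rho_n^{-2}+4-4\rho_{n+1}^2$ with $\rho_{n+1}^2<1/2$, so $\rho_n^{-2}=4n+O(\log n)$. The same argument applies to every polynomial of degree one. For $N=1$, therefore, the conclusions of Theorem 4 hold for every signal in $K$ that is not a multiple of $e_b$.

## 7. Concluding Remarks and Questions

**Remark 4.** Theorem 2 concerns the ratios $r_n$. It does not exclude long runs of very successful steps. We expect that $\liminf E_n^{1/n}>0$ for almost every sum of three or more distinct kernels, but we have not proved this.

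**Remark 5.** The classification in Theorem 3 is complete for simple nodes. With multiple nodes, Theorems 4 and 5 give open sets of signals without determining their size. Is D-AFD superlinear for almost every polynomial of a given degree? Can the condition $\gamma>\gamma_0$ be removed for all multiplicities?

**Remark 6.** At a multiple node, the derivative kernels can cancel the influence of the other nodes, and (3) may fail. This is the source of the doubly exponential rate in Theorem 5. We do not know whether such cancellation can give an open set of superlinear signals with three distinct nodes, some of them multiple.
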